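# A Short Proof of the Jacobian Formula for Multiscale Variance Stabilization

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short proof of Nason's product formula for the Jacobians of the Haar-Fisz and multiscale Box-Cox transforms of positive data of dyadic length. The original proof reduces the Jacobian matrix through a schedule of row operations, column operations and cofactor expansions. We show that the derivative is already triangular in the Haar basis, so the formula can be read from its diagonal. The argument needs only that the stabilizing function be differentiable at the relevant partial sums. It covers every normalization, gives all the eigenvalues, and corrects slips in the printed formula.

The same proof applies to an unbalanced Haar version of the transform, defined for any sample size. For dyadic samples we also give brief proofs of Nason's three theorems on the associated measures of location.

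KEYWORDS: JACOBIAN, VARIANCE STABILIZATION, HAAR-FISZ, BOX-COX, HAAR WAVELET, TRIANGULAR MAP, MULTIMEANS

## 1 Introduction

Suppose that data $X=(X_1,\dots,X_n)$ are to be brought closer to normality by a transform $Y$ with an unknown parameter $\lambda$. To choose $\lambda$ by maximum likelihood one needs the Jacobian $\det DY$. For the transform of Box and Cox (1964) the matrix $DY$ is diagonal. For the Haar-Fisz transform of Fryzlewicz and Nason (2004), and for the multiscale Box-Cox transform modelled on Zhang et al. (2008), each output depends on all the inputs.

Nason (n.d.), which we call *the report*, found that these Jacobians nevertheless factorize when $n=2^J$, with one factor for each Haar wavelet. This is Theorem 5 of the report. It is the source of the report's location estimators, and the Jacobians are also the subject of the journal article Nason (2014). The report proves the theorem by a seven-step elimination: rows are combined scale by scale, columns are treated likewise, and the resulting determinant is expanded in a prescribed order.

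Our proof rests on one observation. *Adding a Haar wavelet to the data changes no other coefficient of the transform at the same or a coarser scale.* Hence the derivative is triangular in the Haar basis.

**Example 1** Take the multiscale Box-Cox transform with $n=4$ and unit weights, as defined in Section 2. Put $A=(X_1+X_2)^{\lambda-1}$, $B=(X_3+X_4)^{\lambda-1}$ and $p_i=X_i^{\lambda-1}$. In the basis $(1,1,1,1)$, $(1,1,-1,-1)$, $(1,-1,0,0)$, $(0,0,1,-1)$ the derivative is

$$
\begin{pmatrix}
4&0&0&0\\
2(A-B)&2(A+B)&0&0\\
p_1-p_2&p_1-p_2&p_1+p_2&0\\
p_3-p_4&p_4-p_3&0&p_3+p_4
\end{pmatrix}.
$$

Its determinant is $8(A+B)(p_1+p_2)(p_3+p_4)$, which is formula (38) of the report.

Triangularity is a standard way of obtaining a tractable Jacobian; see, for example, Dinh et al. (2014). Yu et al. (2020) build density models in which Haar detail coefficients are transformed conditionally on coarser scales. Sinz and Bethge (2010) compute the Jacobian of a different tree-based transform node by node, using the chain rule. Closest to our setting, Fryzlewicz (2017, Sections 2.2 and 3) proves that his likelihood ratio Haar transform is invertible by working from coarse to fine, fixing a block's sum and varying its division between the two halves. Our perturbation is the infinitesimal form of that step. What we add is its use to prove Nason's theorem. Our comparisons are with the proof in the report, as we have not had access to the full text of the journal article.

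Part I treats the Jacobian. Section 2 defines the transforms, Section 3 states the main theorem, Section 4 extends it to arbitrary $n$ and Section 5 discusses the proof. Part II, which is independent of Part I, treats the location measures. The proofs are collected in the appendices and use no result from the report.

# Part I: Variance Stabilization

## 2 Transformations

### 2.1 The Haar Basis

**Definition 1 (Blocks)** Let $n=2^J$ with $J\ge1$. For $j=0,\dots,J-1$, divide $\{1,\dots,n\}$ into $2^j$ consecutive intervals of equal length, called the *blocks* of level $j$. Let $\mathcal T$ be the set of all $n-1$ blocks. For $v\in\mathcal T$, let $a_v$ and $b_v$ be the sums of the data over the left and right halves of $v$, and put $c_v=a_v+b_v$. The *Haar vector* $\psi_v\in\mathbb R^n$ equals $1$ on the left half of $v$, $-1$ on the right half, and $0$ elsewhere.

Dyadic intervals are nested or disjoint, which gives the following property.

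> **(N)** If $u\ne v$ are blocks and $|u|\ge|v|$, then each half of $u$ either contains $v$ or is disjoint from $v$.

For such a pair, $\psi_u$ is constant on $v$, while $\psi_v$ is supported on $v$ and sums to zero. Hence $\mathbf 1=(1,\dots,1)$ and the $\psi_v$ are $n$ nonzero orthogonal vectors. They form the *Haar basis*.

### 2.2 General Form of the Transform

**Definition 2** Given a real function $F$ of two variables and real weights $w_0$ and $(w_v)_{v\in\mathcal T}$, the *multiscale variance stabilization transform* is

$$
Y(X)=w_0\Big(\sum_{i=1}^nX_i\Big)\mathbf 1+\sum_{v\in\mathcal T}w_v\,\{F(a_v,b_v)-F(b_v,a_v)\}\,\psi_v. \tag{1}
$$

The Haar-Fisz and multiscale Box-Cox transforms correspond to

$$
F_{\rm HF}(a,b)=a(a+b)^{-\lambda},\qquad
F_{\rm BC}(a,b)=\begin{cases}(a^\lambda-1)/\lambda,&\lambda\ne0,\\ \log a,&\lambda=0.\end{cases}
$$

We leave the weights free because the report uses three different choices, which are listed in Table 1.

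## 3 Jacobian for Multiscale Transforms

### 3.1 The General Result

Write $\dot F=\partial_1F-\partial_2F$, so that

$$
\dot F(a,b)=\frac{d}{dt}F(a+t,b-t)\Big|_{t=0}.
$$

**Theorem 1 (Jacobian)** Let $n=2^J$ with $J\ge1$. Suppose that $F$ is differentiable at $(a_v,b_v)$ and $(b_v,a_v)$ for every $v\in\mathcal T$. Then $DY(X)$ is triangular in the Haar basis, ordered from coarse to fine, with diagonal entries

$$
nw_0\qquad\text{and}\qquad \mu_v=\tfrac12|v|\,w_v\{\dot F(a_v,b_v)+\dot F(b_v,a_v)\},\quad v\in\mathcal T.
$$

With $W=w_0\prod_vw_v$, its determinant is

$$
\det DY(X)=2^{n-1}\,W\prod_{v\in\mathcal T}\{\dot F(a_v,b_v)+\dot F(b_v,a_v)\}. \tag{2}
$$

Appendix A contains the proof.

### 3.2 The Haar-Fisz and Multiscale Box-Cox Jacobians

The sum $a+b$ stays fixed in the definition of $\dot F$, so $\dot F_{\rm HF}(a,b)=(a+b)^{-\lambda}$. Also $\dot F_{\rm BC}(a,b)=a^{\lambda-1}$, including when $\lambda=0$. Substituting in (2) gives the following.

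**Corollary 1** Let $n=2^J$ with $J\ge 1$, and let $\lambda\in\mathbb R$. If every $c_v>0$, then

$$
\det DY_{\rm HF}=4^{n-1}W\prod_{v\in\mathcal T}c_v^{-\lambda}. \tag{3}
$$

If every $X_i>0$, then

$$
\det DY_{\rm BC}=2^{n-1}W\prod_{v\in\mathcal T}\big(a_v^{\lambda-1}+b_v^{\lambda-1}\big). \tag{4}
$$

Table 1 evaluates the constants using $n\prod_v|v|=4^{n-1}$, which follows from (8) in Appendix A.

*Table 1: Constants multiplying the products in (3) and (4).*

| Normalization | $w_0$ | $w_v$ | Haar-Fisz | Multiscale Box-Cox |
|---|---|---|---|---|
| Report, (54) | $1$ | $1$ | $4^{n-1}$ | $2^{n-1}$ |
| Report, (17) | $1/n$ | $\lvert v\rvert^{-1/2}$ | $2^{n-1}n^{-1/2}$ | $n^{-1/2}$ |
| Report, (20) and (27) | $1/n$ | $1/\lvert v\rvert$ | $1$ | $2^{1-n}$ |
| Orthonormal | $n^{-1/2}$ | $\lvert v\rvert^{-1/2}$ | $2^{n-1}$ | $1$ |

The report's Box-Cox formula (37) is the first row, and its Haar-Fisz formula (36) is the last. No constant depends on $\lambda$ or on the data.

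**Remark 1 (The printed statement)** Formula (2) with unit weights is Theorem 5 of the report, once two slips in its display (35) are corrected.

First, the display has $F$ where its derivative is meant. It cannot hold literally: for $F_{\rm BC}$ with $\lambda=1$ the transform is linear, so the Jacobian is constant, but the printed product is not. Second, with $c=a+b$ and $d=a-b$, the argument $(d-c)/2$ should be $(c-d)/2=b$, both there and in the report's (29).

The corrected reading is the one that the report itself uses in its formulae (37) and (38) and in its Appendix G.

**Remark 2 (Zeros)** The report allows $X_i\ge0$ and sets a Haar-Fisz coefficient to zero when $c_v=0$. For Haar-Fisz with $\lambda\le0$, and for Box-Cox with $\lambda\ge1$, the function $F$ and its partial derivatives extend continuously to $[0,\infty)^2$. Then (3) and (4) extend by continuity to all nonnegative data, with one-sided derivatives and $0^0=1$. For the other values of $\lambda$, any nonnegative data excluded by Corollary 1 put a negative power of zero in the product. The formulae therefore hold for all nonnegative data at which their right-hand sides are defined.

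## 4 Jacobians for Arbitrary $n$

For any $n\ge2$, split $\{1,\dots,n\}$ into two nonempty parts, and keep splitting parts until only singletons remain. Let $\mathcal T$ now consist of the $n-1$ sets that were split. Write $L_v,R_v$ for the two parts of $v$, and $a_v,b_v$ for the sums of the data over them. The vectors

$$
h_v=\mathbf 1_{L_v}/|L_v|-\mathbf 1_{R_v}/|R_v|
$$

are, up to scale, unbalanced Haar wavelets; see Fryzlewicz (2007).

**Proposition 1** For each $v\in\mathcal T$ let $g_v$ be differentiable at $(a_v,b_v)$. Then the transform $Y=\bar X\mathbf 1+\sum_vg_v(a_v,b_v)h_v$ satisfies

$$
\det DY(X)=\prod_{v\in\mathcal T}\dot g_v(a_v,b_v).
$$

Appendix B contains the proof.

**Example 2** For positive data take

$$
g_v(a,b)=\frac{|R_v|\,a-|L_v|\,b}{|v|\,(a+b)^{\lambda}}.
$$

This defines a Haar-Fisz transform for any $n\ge2$, with Jacobian exactly $\prod_v(a_v+b_v)^{-\lambda}$. For dyadic splits it is the transform in the third row of Table 1.

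## 5 Discussion

**Remark 3** We use the same basis for inputs and outputs, so the determinant of the change of basis cancels. No determinant of a Haar matrix, sign of a permutation or off-diagonal entry has to be computed. Similarity also preserves eigenvalues, which row and column operations generally do not. Thus $nw_0$ and the $\mu_v$ are the eigenvalues of $DY(X)$.

**Remark 4** The proof explains why block sums appear in (3). Along $\psi_v$, the denominator of the Fisz ratio $(a_v-b_v)/c_v^\lambda$ is constant. Derivatives of the denominators therefore occur only below the diagonal, where they do not affect the determinant.

# Part II: The Location Measures

## 6 Properties of the Multimeans

Let $\mathcal C(X)$ be the list of the $n-1$ dyadic block means $c_v/|v|$, and let $\operatorname{umm}_{\rm GM}(X)$ be their geometric mean. By (3), the Haar-Fisz Jacobian depends on the data only through $\operatorname{umm}_{\rm GM}(X)$. This led Nason to study *multimeans*, which are measures of location applied to $\mathcal C(X)$. The next three results are Theorems 1, 2 and 3 of the report.

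### 6.1 An Inequality

**Theorem 2** Let $n=2^J$ with $J\ge1$, and let every $X_i\ge0$. With GM denoting the geometric mean,

$$
\operatorname{GM}(X)\le\operatorname{umm}_{\rm GM}(X)\le\bar X. \tag{5}
$$

Equality holds throughout if and only if $X_1=\dots=X_n$.

The proof in Appendix C bounds each level separately, which avoids the report's two recursions across levels. The right-hand inequality alone can be an equality for nonconstant data, such as $(1,3,1,3)$.

### 6.2 The Guard Estimator

For even $n\ge4$, let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics and put

$$
\ell=\tfrac12\{X_{(n/2-1)}+X_{(n/2)}\},\qquad r=\tfrac12\{X_{(n/2+1)}+X_{(n/2+2)}\}.
$$

Nason's guard estimator is $\operatorname{guard}(X)=\operatorname{median}(\ell,\bar X,r)$.

**Theorem 3** For $n=2^J\ge4$, $\operatorname{guard}(X)$ is the median of $\mathcal C(X_{(1)},\dots,X_{(n)})$.

**Theorem 4 (Breakdown Point)** For even $n\ge4$, the smallest fraction of observations whose replacement can make $|\operatorname{guard}(X)|$ arbitrarily large is $\frac12-\frac1n$. This tends to $\frac12$ as $n\to\infty$.

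Appendix D proves both. The argument for Theorem 3 is the report's own, condensed. The argument for Theorem 4 works directly with the order statistics and so does not need dyadic $n$.

## A Proof of Theorem 1

Fix $v\in\mathcal T$ and replace $X$ by $X+t\psi_v$ in (1). Since $\psi_v$ is supported on $v$ and sums to zero, the sum of the data is unchanged over any set that contains $v$ or is disjoint from it. So $\sum_iX_i$ is unchanged, and by (N) so are $a_u$ and $b_u$ for every $u\ne v$ with $|u|\ge|v|$. The pair $(a_v,b_v)$ becomes $(a_v+t|v|/2,\ b_v-t|v|/2)$. Differentiating at $t=0$ gives

$$
DY(X)\,\psi_v\in\mu_v\psi_v+\operatorname{span}\{\psi_u:|u|<|v|\}. \tag{6}
$$

Replacing $X$ by $X+t\mathbf 1$ increases $\sum_iX_i$ by $nt$, so

$$
DY(X)\,\mathbf 1\in nw_0\mathbf 1+\operatorname{span}\{\psi_u:u\in\mathcal T\}. \tag{7}
$$

List $\mathbf 1$ first and then the $\psi_v$ in order of nonincreasing $|v|$. By (6) and (7), $DY(X)$ is lower triangular in this basis with the stated diagonal. Its determinant is therefore $nw_0\prod_v\mu_v$. This equals (2) because

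$$
K_n:=n\prod_{v\in\mathcal T}\frac{|v|}{2}=2^{n-1}. \tag{8}
$$

Indeed $K_2=2$, and separating the largest block from the blocks in its two halves gives $K_{2n}=2n\cdot n\cdot(K_n/n)^2=2K_n^2$. ∎

## B Proof of Proposition 1

Property (N) holds with "part" in place of "half", and $h_v$ is supported on $v$ and sums to zero. As in Section 2.1, $\mathbf 1$ and the $h_v$ form an orthogonal basis.

Adding $th_v$ to $X$ fixes $\bar X$, fixes $(a_u,b_u)$ for $u\ne v$ with $|u|\ge|v|$, and sends $(a_v,b_v)$ to $(a_v+t,b_v-t)$. Adding $t\mathbf 1$ increases $\bar X$ by $t$. With the basis ordered as in Appendix A, the derivative is thus triangular with diagonal entries $1$ and $\dot g_v(a_v,b_v)$. ∎

## C Proof of Theorem 2

Let $G_j$ be the geometric mean of the $2^j$ block means of level $j$. The arithmetic-geometric mean inequality, applied within each block, gives $G_j\ge\operatorname{GM}(X)$. Applied to the block means, whose average is $\bar X$, it gives $G_j\le\bar X$. Now

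$$
\operatorname{umm}_{\rm GM}(X)=\prod_{j=0}^{J-1}G_j^{\,2^j/(n-1)},
$$

and the exponents are positive and sum to one, so (5) follows. Equality holds throughout exactly when $\operatorname{GM}(X)=\bar X$, that is, when the data are constant. ∎

## D Proofs of Theorems 3 and 4

*Theorem 3.* The mean of two or more numbers is at most the mean of the largest two. So the $n/2-1$ blocks within the lower half of the sorted data have means at most $\ell$, and one of these means is $\ell$. Likewise the $n/2-1$ blocks within the upper half have means at least $r$, and one of these is $r$. The only other block has mean $\bar X$.

Let $m=\operatorname{median}(\ell,\bar X,r)$, which lies in $[\ell,r]$. At least two of $\ell,\bar X,r$ are at most $m$, and so are the other $n/2-2$ lower means. Hence at least $n/2$ of the $n-1$ block means are at most $m$. By symmetry at least $n/2$ are at least $m$, so $m$ is their median. ∎

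*Theorem 4.* Suppose that at most $n/2-2$ observations are replaced, giving a sample $Z$. The $n/2-1$ smallest entries of $Z$ include an original observation, and so do the $n/2-1$ largest. Hence

$$
\min_iX_i\le Z_{(n/2-1)}\le\operatorname{guard}(Z)\le Z_{(n/2+2)}\le\max_iX_i.
$$

Now replace $n/2-1$ observations by $t$ and let $t\to\infty$. The sample mean and the upper guard value $r$ both tend to infinity, and therefore so does $\operatorname{guard}(Z)$. ∎

## References

Box, G. E. P. and Cox, D. R. (1964) An analysis of transformations. *J. R. Statist. Soc. B*, **26**, 211–252.

Dinh, L., Krueger, D. and Bengio, Y. (2014) NICE: non-linear independent components estimation. arXiv:1410.8516.

Fryzlewicz, P. (2007) Unbalanced Haar technique for nonparametric function estimation. *J. Am. Statist. Ass.*, **102**, 1318–1327.

Fryzlewicz, P. (2017) Likelihood ratio Haar variance stabilization and normalization for Poisson and other non-Gaussian noise removal. arXiv:1701.07263.

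Fryzlewicz, P. and Nason, G. P. (2004) A Haar-Fisz algorithm for Poisson intensity estimation. *J. Comp. Graph. Statist.*, **13**, 621–638.

Nason, G. P. (n.d.) Report on a new class of location measures, the guard estimator and multiscale variance stabilization. University of Bristol. https://research-information.bris.ac.uk/en/publications/new-class-of-location-measures-the-guard-estimator-and-connection/

Nason, G. P. (2014) Multiscale variance stabilization via maximum likelihood. *Biometrika*, **101**, 499–504.

Sinz, F. and Bethge, M. (2010) $L_p$-nested symmetric distributions. arXiv:1008.0740.

Yu, J. J., Derpanis, K. G. and Brubaker, M. A. (2020) Wavelet Flow: fast training of high resolution normalizing flows. arXiv:2010.13821.

Zhang, B., Fadili, J. M. and Starck, J.-L. (2008) Wavelets, ridgelets, and curvelets for Poisson noise removal. *IEEE Trans. Image Process.*, **17**, 1093–1108.
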